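# Treatment Receipt Data and the Power of Design-Based Tests for RCTs with Noncompliance

Claude

*Autonomous unpublished manuscript*

## Abstract

In randomized controlled trials (RCTs) with noncompliance, intention-to-treat (ITT) tests are valid by design but lose power quickly as compliance falls. As-treated tests are more sensitive, but selection bias invalidates them. We determine how much of their sensitivity can be kept by tests of no effect that are exactly valid for every finite population. Let $\rho$ be the first-stage $R^2$ in a blocked RCT. For any as-treated z-score $S$, however it combines the blocks, we prove that there is a design-valid test whose local power without selection bias is that of $\sqrt\rho\,S+\sqrt{1-\rho}\,\xi$, where $\xi$ is independent standard normal noise. The constant is sharp. With a converse, this gives a sample size law for every set of alternatives. ITT tests need $1/\rho$ times the as-treated sample size. The best design-valid tests need, up to constants, the as-treated sample size at significance level $\alpha^{1/\rho}$. The gain over ITT tests is unbounded, and for fixed $\rho$, protection against arbitrary selection bias moves no detection boundary. For omnibus tests, we also find the exact minimax power when selection bias is present.

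## 1. Introduction

Noncompliance makes RCTs expensive. Schochet (2024) proves finite-population central limit theorems (CLTs) for estimators of the local average treatment effect (LATE), including block-specific LATEs. If $\pi$ is the complier share, his variances scale as $1/\pi^2$. His Remark 4 observes that the LATE z-score may fall on either side of the ITT z-score, and in his application the two nearly coincide. Thus the data on who received the treatment rescale the estimate but seem to add no evidence that an effect exists.

This raises a question that goes beyond any one estimator. Can an analysis whose validity rests on randomization use receipt data to find effects that every ITT analysis would miss? If so, how large is the gain?

We answer both questions. Against one specified alternative there is no gain, at any sample size (Proposition 1). The situation changes when the analyst does not know which blocks respond, or in which direction. Comparisons of recipients with nonrecipients may be confounded, but they can tell the randomized comparison where to look.

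Our main result, Theorem 2, measures this benefit for all testing procedures at once. An ITT analysis multiplies the effect in each block by $\sqrt\rho$ before the blocks are combined. We show that one can instead combine the as-treated contrasts in any way and pay the factor $\sqrt\rho$ once, on the final z-score. The proof treats the construction of a valid test as a transportation problem and obtains feasibility from Borell's Gaussian noise stability inequality.

Theorem 3 adds a converse and gives the required sample size, up to constants, for every set of alternatives. For example, take $h$ blocks, one-sided noncompliance, and a root mean square LATE of $\delta$. Then
$$
n_{ITT}\asymp\frac{\sqrt h}{\pi^2\delta^2},\qquad\text{whereas the best design-valid test needs}\qquad n\asymp\frac{\sqrt h}{\pi^{3/2}\delta^2}+\frac1{\pi^2\delta^2}.
$$

Throughout, validity holds in finite samples and under arbitrary selection. Power is local asymptotic power under a normal working model, with block sizes growing first. Theorems 2 and 3 evaluate power without selection bias. Theorem 4 shows that the gain for omnibus tests persists exactly as long as the bias is smaller than the effect.

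Section 2 reviews earlier work, and Section 3 sets up the problem. Section 4 contains the main results. Sections 5 and 6 give extensions and numerical values, and Section 7 closes with open questions. Proofs are in the appendix.

## 2. Related literature

We use the principal strata of Angrist et al. (1996) and the finite-population setting of Li and Ding (2017) and Schochet (2024). Randomization tests for instrumental variables (Imbens and Rosenbaum, 2005; Aronow et al., 2024) subtract a hypothesized effect from recipients' outcomes. At a hypothesized effect of zero, they ignore receipt. Bansak (2020) gives power calculations for the usual LATE estimator.

The closest work in aim is Rubin (1998), continued by Lee et al. (2017) and Forastiere et al. (2018). These authors seek more powerful tests by imputing compliance types and computing posterior predictive p-values. Such p-values carry no general guarantee of level $\alpha$, and their power is studied by simulation. Compliance weighting (Joffe and Brensinger, 2003; Coussens and Spiess, 2021) gains power when compliance varies across groups. The gains found here occur even when all blocks have the same compliance rates.

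The closest work in method is Van Steen et al. (2005), who screen genetic markers with confounded between-family comparisons and test them with valid within-family comparisons. The idea of letting confounded data direct a valid test is therefore not ours. Neither is the use of critical values that condition on a nuisance statistic (e.g., Moreira, 2003). In work on combining unbiased and biased data, Green and Strawderman (1991) obtain multivariate estimation gains, while Chen et al. (2021) show limits on inference for a scalar effect when the bias is unknown. To our knowledge, neither a transfer theorem for arbitrary tests nor a matching sample size law has appeared in these literatures.

Our proof of Theorem 2 uses the inequality of Borell (1985). Its separation step follows the arguments of Kellerer (1961) and Strassen (1965) for measures with given marginals.

## 3. Design-based framework for testing in blocked RCTs

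The trial has $h$ blocks, with $n_b$ individuals in block $b$ and $n$ in total. Person $i$ has assignment $T_i\in\{0,1\}$, binary potential receipts $D_i(t)$, and potential outcomes $Y_i(t)$. We observe $T_i$, $d_i=D_i(T_i)$, and $y_i=Y_i(T_i)$. A *population* is a list of all potential receipts and outcomes. We impose three conditions.

*(C1): Design.* There is no interference. In block $b$, a uniformly random set of $n_bp$ individuals is assigned to treatment, independently across blocks, where $0<p<1$.

*(C2): Monotonicity.* $D_i(1)\ge D_i(0)$.

*(C3): Exclusion.* $Y_i(1)=Y_i(0)$ whenever $D_i(1)=D_i(0)$.

### 3.1. Hypothesis and validity

The null hypothesis is that the treatment affects no complier. By (C3), it is
$$H_0:\ Y_i(1)=Y_i(0)\ \text{ for all } i.$$
A test $\varphi(\mathbf T,\mathbf d,\mathbf y)\in[0,1]$ gives the probability of rejection. It is *design-valid* at level $\alpha$ if its mean over the randomization distribution is at most $\alpha$ for every population satisfying (C2), (C3), and $H_0$. Compliance types may be related to outcomes in any way. An *ITT test* is any test that does not depend on $\mathbf d$.

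We measure power by drawing the population from a working model, independently of $\mathbf T$. The working model plays no part in validity.

**Proposition 1.** Fix any working model with independent individuals that satisfies (C2) and (C3). For every design-valid test, there is a design-valid ITT test with the same power under that model.

The ITT test in Proposition 1 depends on the working model. Any value in receipt data must therefore come from adapting to an unknown alternative.

### 3.2. Working model and statistics

Fix receipt rates $0\le q_0<q_1\le1$, with complier share $\pi=q_1-q_0<1$ and overall receipt rate $q=pq_1+(1-p)q_0$. The squared correlation between assignment and receipt is
$$\rho=\frac{\pi^2p(1-p)}{q(1-q)}\in(0,1).\tag{1}$$

In the working model, individuals are independently always-takers, compliers, or never-takers, with probabilities $q_0$, $\pi$, and $1-q_1$. Let $s_i$ equal $1-q_0$, $1-q_0-q_1$, and $-q_1$ for these three types. Direct calculation gives $E\{s_i\mid D_i(t)\}=D_i(t)-q_t$. For $i$ in block $b$, set
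$$Y_i(t)=\tau_b\{D_i(t)-q\}+\gamma_bs_i+\varepsilon_i,\tag{2}$$
where the $\varepsilon_i$ are independent standard normal errors. Here $\tau_b$ is the block's LATE, and $\gamma_b$ is the selection bias in a within-arm comparison of recipients and nonrecipients. We use the local scaling
$$\tau_b=\frac{\theta_b}{\sqrt{n_bq(1-q)}},\qquad \gamma_b=\frac{\lambda_b}{\sqrt{n_bq(1-q)}},\qquad\theta,\lambda\in\mathbb R^h.\tag{3}$$

Let $e_i$ be the observed outcome standardized within its block, so that $\sum_{i\in b}e_i=0$ and $\sum_{i\in b}e_i^2=n_b$. Let $\hat A_b$ be the treatment-control difference in means of $d_ie_i^2$ in block $b$. With the constant $v=q(1-q)(1-\rho)$, define
$$\hat X_b=\frac{\sum_{i\in b}(T_i-p)e_i}{\sqrt{n_bp(1-p)}},\qquad \hat Z_b=\frac{\sum_{i\in b}(d_i-\hat A_bT_i)e_i}{\sqrt{n_bv}}.\tag{4}$$
The first is the ITT z-score. The second is the as-treated contrast with its ITT component removed. Both are invariant to the location and scale of outcomes in each block, so the normalizations in (2) are immaterial for tests based on them.

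### 3.3. Asymptotic results

Let $\min_bn_b\to\infty$ with $h$ fixed. The limiting problem is to observe independent vectors
$$X\sim N(\sqrt\rho\,\theta,\,I_h),\qquad Z\sim N(\sqrt{1-\rho}\,(\theta+\lambda),\,I_h),\tag{5}$$
and to test $\theta=0$ with $\lambda$ unrestricted. Write $P_0$ and $E_0$ when $\theta=\lambda=0$. For Borel functions $\psi(X,Z)\in[0,1]$, define
$$\mathcal C_\alpha=\{\psi:E_0(\psi\mid Z)\le\alpha\text{ a.s.}\},\qquad \mathcal V_\alpha=\{\psi:E_{0,\lambda}\psi\le\alpha\text{ for all }\lambda\}.$$
Clearly $\mathcal C_\alpha\subset\mathcal V_\alpha$. Let $G_n$ be the event that, in every block, outcomes are nonconstant and $\sum_{i\in b}e_i^4\le n_b^{3/2}$. Under $H_0$, this event does not depend on $\mathbf T$.

**Theorem 1.** Assume (C1) to (C3).

(a) For any sequence of null populations satisfying $G_n$, there are nonrandom vectors $\mu_n$ with the following property. Every subsequence has a further subsequence along which $(\hat X,\hat Z-\mu_n)\xrightarrow{d}(X,Z^\circ)$, where $X\sim N(0,I_h)$ is independent of $Z^\circ$.

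(b) For every $\psi\in\mathcal C_\alpha$, there are tests, design-valid at level $\alpha$ for every $n$, whose power under (2) and (3) converges to $E_{\theta,\lambda}\psi$ for all $(\theta,\lambda)$.

(c) Every sequence of design-valid level-$\alpha$ tests has a subsequence whose power converges, for all $(\theta,\lambda)$, to $E_{\theta,\lambda}\psi$ for some $\psi\in\mathcal V_\alpha$.

In (b) and (c), ITT tests correspond to functions of $X$ alone.

*Remark 1.* The tests in (b) use the planning values $q_0$ and $q_1$. They remain valid if these values are wrong.

## 4. The power of design-valid tests

### 4.1. A transfer theorem

In the limit, the vector of as-treated z-scores for the blocks is
$$W=\sqrt\rho\,X+\sqrt{1-\rho}\,Z.$$
If $\lambda=0$, then $W\sim N(\theta,I_h)$ and $W$ is sufficient for $\theta$. An analyst who assumes away selection bias loses nothing by using $W$.

Call $S\in[-\infty,\infty)$ an *as-treated z-score* if it is a function of $W$, and possibly of independent randomization, with
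$$P_0(S>u)\le1-\Phi(u)\quad\text{for all }u.$$
Every p-value computed under the assumption of no selection bias gives such a score. It may come from a chi-square test, a scan over groups of blocks, a Bayes factor, or any other procedure. Write $c_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 2.** For every $h\ge1$, every $\alpha,\rho\in(0,1)$, and every as-treated z-score $S$, there is a test $\psi\in\mathcal C_\alpha$ such that
$$E_{\theta,0}\,\psi=P_{\theta,0}\big(\sqrt\rho\,S+\sqrt{1-\rho}\,\xi>c_\alpha\big)\quad\text{for all }\theta\in\mathbb R^h,\tag{6}$$
where $\xi\sim N(0,1)$ is independent of $S$. Hence (6) is the limiting power of a sequence of design-valid tests.

If $S=\langle u,W\rangle$ for a unit vector $u$, and $\theta$ is a positive multiple of $u$, then no test in $\mathcal V_\alpha$ has greater power than (6). In particular, $\rho$ cannot be replaced in (6) by a larger number.

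*Remark 2.* Literally adding noise to $S$ would not give a valid test, because selection bias can make $S$ arbitrarily large. For linear $S$, the data supply noise that cancels the bias:
$$X=\sqrt\rho\,W+\sqrt{1-\rho}\,H,$$
where $H=\sqrt{1-\rho}\,X-\sqrt\rho\,Z$ is the Hausman contrast. Theorem 2 says that every nonlinear procedure can be protected at the same price.

*Remark 3.* The proof is by separation, but the test can be made explicit when average power is the goal. Given a prior $\Pi$ on $\theta$, let
$$f(w)=\int e^{\langle\theta,w\rangle-\|\theta\|^2/2}\,d\Pi(\theta).$$
Reject when $f(W)$ exceeds the $1-\alpha$ quantile of $f(\sqrt\rho\,X^*+\sqrt{1-\rho}\,Z)$, where $Z$ is held fixed and $X^*\sim N(0,I_h)$. By (C.4) in the appendix, the $\Pi$-average power of this test is at least that of (6), for every $S$ at once.

**Corollary 1.** Fix $\rho$, and let $\Theta_k\subset\mathbb R^{h_k}$ be any sequence of sets. In (5), call $\Theta_k$ *detectable* by a class of tests if the level can tend to zero while the infimum of the power over $\Theta_k\times\{0\}$ tends to one. Then detectability by as-treated tests, by the classes $\mathcal C_\alpha$, and by the classes $\mathcal V_\alpha$ are equivalent.

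Thus sharp Gaussian detection boundaries, such as those in Ingster and Suslina (2003), can be reached with no assumption about selection in the null hypothesis. For ITT tests, the same boundaries apply to $\sqrt\rho\,\theta$.

### 4.2. Required sample sizes

Let $\Theta\subset\mathbb R^h$ be any set of effect profiles. By (3), multiplying all block sizes by $N$ multiplies $\theta$ by $\sqrt N$. Define $N_{DB}(\alpha,\beta)$ as the infimum of those $N$ for which some sequence of design-valid level-$\alpha$ tests has limiting power at least $1-\beta$ at every $\theta\in\sqrt N\,\Theta$, with $\lambda=0$.

Define $N_{ITT}$ in the same way for design-valid ITT tests. Define $N_{AT}$ for tests based on $W$ that need to have level $\alpha$ only under $P_0$. Theorem 1 and (5) give
$$N_{ITT}(\alpha,\beta)=N_{AT}(\alpha,\beta)/\rho.\tag{7}$$

**Theorem 3.** For $\alpha,\beta\in(0,1/2)$, there is a constant $C$ depending only on $\alpha$ and $\beta$ such that, for all $h$, $\rho$, and $\Theta$,
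$$C^{-1}N_{AT}(\alpha^{1/\rho},\beta)\ \le\ N_{DB}(\alpha,\beta)\ \le\ C\,N_{AT}(\alpha^{1/\rho},\beta).\tag{8}$$

*Remark 4.* By (7) and (8), receipt data help to the extent that the as-treated sample size grows less than proportionally with $\log(1/\alpha)$. This happens when most of the sample is spent on searching for the effect.

At the other extreme, suppose $\Theta$ is closed and convex, with nearest point $\vartheta\ne0$ to the origin. The ITT test based on $\langle\vartheta,X\rangle$ has its least power at that point, where it is optimal by Theorem 2. Hence $N_{DB}=N_{ITT}$. This covers the alternative that the pooled LATE exceeds a given positive value.

**Corollary 2.** Fix $\alpha,\beta\in(0,1/2)$.

(a) If $\Theta$ is the unit sphere, then, with constants depending only on $\alpha$ and $\beta$,
$$N_{ITT}\asymp\frac{\sqrt h}{\rho},\qquad N_{DB}\asymp\sqrt{\frac h\rho}+\frac1\rho.$$

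(b) Let $\Theta$ consist of the signed coordinate vectors, so that one unknown block responds. As $h\to\infty$ with $\rho$ fixed,
$$N_{DB}\sim N_{AT}\sim2\log h,\qquad N_{ITT}\sim(2\log h)/\rho.$$

To express (a) in participants, take equal blocks, $p=1/2$, and $\delta^2=h^{-1}\sum_b\tau_b^2$. Then $\|\theta\|^2=nq(1-q)\delta^2$, so in the local regime
$$n_{ITT}\asymp\frac{\sqrt h}{\pi^2\delta^2},\qquad n_{DB}\asymp\frac1{\delta^2}\left\{\frac{\sqrt h}{\pi\sqrt{q(1-q)}}+\frac1{\pi^2}\right\}.\tag{9}$$
With many blocks, the usual inflation factor $\pi^{-2}$ becomes $\pi^{-3/2}$ under one-sided noncompliance, where $q=\pi/2$. It becomes $\pi^{-1}$ when $q$ stays away from zero and one.

### 4.3. Power under selection bias

Selection bias cannot affect the validity of our tests, but it can reduce their power. For omnibus testing we can find the loss exactly. Suppose that $\|\lambda\|\le\kappa\|\theta\|$ under the alternative, while $\lambda$ remains unrestricted under the null. Put
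$$t=(1-\kappa)_+\sqrt{(1-\rho)/\rho},\qquad \mathcal E=\sqrt{1+2t^2}.\tag{10}$$
Let $\psi_t$ reject when $\|X+tZ\|^2$ exceeds the $1-\alpha$ quantile of the $\chi^2_h$ distribution with noncentrality $t^2\|Z\|^2$. Then $\psi_t\in\mathcal C_\alpha$.

**Theorem 4.** Fix $\rho$, $\alpha$, $\kappa\ge0$, and $x>0$. In (5), let $h\to\infty$ and consider alternatives with $\|\theta\|^2/\sqrt h\to x$ and $\|\lambda\|\le\kappa\|\theta\|$. Along every such sequence, the power of $\psi_t$ is at least
$$\Phi\big(\rho\,\mathcal E\,x/\sqrt2-c_\alpha\big)+o(1).\tag{11}$$
For every sequence of tests in $\mathcal V_\alpha$, there is such a sequence of alternatives along which the power is at most (11).

*Remark 5.* The power of an ITT test in (5) does not depend on $\lambda$. Taking $\kappa=1$ therefore shows that the minimax ITT power is (11) with $\mathcal E=1$. So the best ITT test needs $\mathcal E$ times the sample size of the best design-valid test, and $\mathcal E>1$ exactly when $\kappa<1$.

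## 5. Extensions

*Selection bias common to all blocks.* Suppose that under the alternative $\lambda$ lies in a known subspace $L$, such as the constant vectors. The projections of $X$ and $Z$ onto $L^\perp$ follow (5) in a lower dimension, with no bias. Thus (6) holds for all $\lambda\in L$ whenever $S$ is computed from the projection of $W$. The test remains valid for all $\lambda\in\mathbb R^h$.

*Unequal compliance.* If assignment or receipt rates vary by block, the proof of Theorem 1 is unchanged, and Theorem 2 holds with $\rho=\min_b\rho_b$. To see this, rotate $X_b$ together with an independent standard normal variable to obtain $X'_b$ and $X''_b$, with means $\sqrt\rho\,\theta_b$ and $\sqrt{\rho_b-\rho}\,\theta_b$. Then apply Theorem 2 to $X'$ and
$$Z_b'=\frac{\sqrt{\rho_b-\rho}\,X_b''+\sqrt{1-\rho_b}\,Z_b}{\sqrt{1-\rho}}.$$
This transformation leaves $W$ unchanged.

*Clustered RCTs.* If whole clusters are randomized and comply as units, the results apply with clusters in place of individuals.

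## 6. Numerical illustration

Table 1 evaluates the limiting ratios $N_{ITT}/N_{DB}$ from Corollary 2(b) and Theorem 4 at $p=.5$. The first row uses the receipt rates that Schochet (2024) reports for the New York City voucher experiment. The next two use rates from his simulations. The entries are many-block limits of our formulas, and are not estimates for those studies.

**Table 1.** Sample size of the best ITT test relative to the best design-valid test

| $(q_0,q_1)$ | $\rho$ | One responding block | Omnibus, $\kappa=0$ | Omnibus, $\kappa=.5$ |
|---|---|---|---|---|
| (.07, .80) | .542 | 1.84 | 1.64 | 1.19 |
| (.20, .70) | .253 | 3.96 | 2.63 | 1.57 |
| (.20, .50) | .099 | 10.11 | 4.38 | 2.36 |
| (0, .20) | .111 | 9.00 | 4.12 | 2.24 |

## 7. Conclusions

For a one-sided test of the pooled LATE, the ITT z-score cannot be improved. When the location or direction of the effects is unknown, receipt data can reduce the required sample size by an unbounded factor, with no loss of design-based validity. Any as-treated procedure can be made valid at the price paid by a single linear contrast. In terms of sample size, that price is a change of significance level from $\alpha$ to $\alpha^{1/\rho}$, up to constants.

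Several problems remain. The general test in Theorem 2 is not given in closed form, and the exact calibration in Theorem 1(b) maximizes over null populations, so efficient computation needs further work. Our power results let block sizes grow before the number of blocks. Finally, we test the sharp null, and we have not treated zero average effects with heterogeneous individual effects.

## Appendix: Theorem Proofs

### A. Proof of Proposition 1

Fix person $i$. Relative to a common dominating measure, let $a$ and $r$ be the subprobability densities of the outcome for always-takers and never-takers. By (C3), these do not depend on assignment. Let $c_t$ be the subprobability density of $Y_i(t)$ for compliers. Versions of $P\{D_i(t)=1\mid Y_i(t)=y\}$ are
$$k_{i1}=\frac{a+c_1}{a+c_1+r},\qquad k_{i0}=\frac{a}{a+c_0+r},$$
where $0/0$ is read as 1 in the first ratio and 0 in the second. If $a+r>0$, then $k_{i1}\ge a/(a+r)\ge k_{i0}$. Otherwise $k_{i0}=0$. So $k_{i1}\ge k_{i0}$ everywhere.

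Draw independent uniform variables $U_i$ and set $d_i^*=1\{U_i\le k_{iT_i}(y_i)\}$. Given a design-valid $\varphi$, define
$$\varphi^*(\mathbf T,\mathbf y)=E_U\,\varphi(\mathbf T,\mathbf d^*,\mathbf y).$$
Under the working model, $(\mathbf T,\mathbf d^*,\mathbf y)$ has the law of the observed data, so the powers agree.

For a null population, $\mathbf y$ is fixed. Given the $U_i$, the receipts $D_i^*(t)=1\{U_i\le k_{it}(y_i)\}$ define another null population satisfying (C2) and (C3). The rejection probability of $\varphi$ on it is at most $\alpha$. Averaging over the $U_i$ shows that $\varphi^*$ is design-valid. ∎

### B. Proof of Theorem 1

*B.1. Part (a).* We use the finite-population CLT in the following form. If $\max_i|a_i|\to0$ and $\operatorname{Var}\{\sum_i(T_i-p)a_i\}\to\sigma^2$ under complete randomization, then the sum converges to $N(0,\sigma^2)$. For $\sigma>0$ this follows from Theorem 1 of Li and Ding (2017), and for $\sigma=0$ from Chebyshev's inequality.

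Work in one block, with $c_i=D_i(1)-D_i(0)$ and $A_b=n_b^{-1}\sum c_ie_i^2\in[0,1]$. Under $H_0$ the $e_i$ are fixed. The difference in means $\hat A_b$ is unbiased for $A_b$, with variance
$$O\Big(n_b^{-2}\sum e_i^4\Big)=O(n_b^{-1/2}).$$
Put $\mu_{n,b}=(n_bv)^{-1/2}\sum\{D_i(0)+pc_i\}e_i$. Since $\sum e_i=0$ and $\hat X_b=O_p(1)$,
$$\hat Z_b-\mu_{n,b}=(n_bv)^{-1/2}\sum(T_i-p)(c_i-A_b)e_i+o_p(1).$$

The leading term has bounded variance. Its covariance with $\hat X_b$ is proportional to $\sum(c_i-A_b)e_i^2=0$. Also, $\operatorname{Var}(\hat X_b)\to1$ and $\max|e_i|/\sqrt{n_b}\le n_b^{-1/8}$. Pass to a subsequence on which all variances converge. The CLT, the Cramér–Wold device, and independence across blocks prove (a).

*B.2. Local likelihoods.* Given $\mathbf T$, the observations in each block and arm are an i.i.d. sample. Their law is built from normal location mixtures with fixed weights, so it is differentiable in quadratic mean. At zero, the scores for $\tau_b$ and $\gamma_b$ are, respectively,
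$$(d_i-q)y_i=\pi(T_i-p)y_i+(d_i-q_{T_i})y_i\qquad\text{and}\qquad(d_i-q_{T_i})y_i.$$

At $\theta=\lambda=0$, we have $P(G_n)\to1$ and $\hat A_b\to\pi$ in probability. The block means and variances of $y_i$ tend to 0 and 1. Moreover,
$$\sum(d_i-\hat A_bT_i)e_i=\sum(d_i-q_{T_i})e_i-(\hat A_b-\pi)\sum(T_i-p)e_i.$$
Thus $\hat X_b$ and $\hat Z_b$ equal the standardized sums of $(T_i-p)y_i$ and $(d_i-q_{T_i})y_i$, up to $o_p(1)$. These sums are uncorrelated, so $(\hat X,\hat Z)\xrightarrow{d}N(0,I_{2h})$. By local asymptotic normality (van der Vaart, 1998, Theorem 7.2), the log likelihood ratio for $(\theta,\lambda)$ is
$$\sqrt\rho\,\langle\theta,\hat X\rangle+\sqrt{1-\rho}\,\langle\theta+\lambda,\hat Z\rangle-\tfrac12\{\rho\|\theta\|^2+(1-\rho)\|\theta+\lambda\|^2\}+o_p(1).$$

Le Cam's third lemma now gives the following fact.

(F) If $(\varphi_n,\hat X,\hat Z)\xrightarrow{d}(F,X,Z)$ at $\theta=\lambda=0$, then the power of $\varphi_n$ converges at every $(\theta,\lambda)$ to $E_{\theta,\lambda}\psi$, where $\psi=E(F\mid X,Z)$.

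*B.3. Part (c).* By tightness, the premise of (F) holds along a subsequence. When $\theta=0$, model (2) generates only null populations. Hence $E_{0,\lambda}\psi\le\alpha$ for all $\lambda$.

For ITT tests, repeat the argument with the reduced data $(\mathbf T,\mathbf y)$. The scores are then $\pi(T_i-p)y_i$ and 0, so $\psi$ can be taken to depend only on $X$.

*B.4. Part (b).* Given $\psi\in\mathcal C_\alpha$, define
$$\psi_k(x,z)=\chi_k(z)\,E\,\psi\big(\sqrt{1-1/k}\,x+\xi/\sqrt k,\ \sqrt{1-1/k}\,z+\zeta/\sqrt k\big).$$
Here $\xi$ and $\zeta$ are independent standard normal vectors, and the $\chi_k$ are continuous, compactly supported cutoffs with $0\le\chi_k\uparrow1$. Each $\psi_k$ is continuous and satisfies $E_0\psi_k(X,z)\le\alpha$ for every $z$. Also, $\psi_k\to\psi$ in $L^2(P_0)$.

Let $a_{n,k}$ be the supremum of $E\{1_{G_n}\psi_k(\hat X,\hat Z)\}$ over null populations. We claim that $\limsup_na_{n,k}\le\alpha$. Choose populations approaching this limit superior. Pass to a subsequence on which (a) holds and $\mu_n$ converges in $[-\infty,\infty]^h$.

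- If some limit is infinite, the expectation tends to zero because of the cutoff.
- If the limit $\mu$ is finite, the expectation tends to $E\psi_k(X,\mu+Z^\circ)$. This is at most $\alpha$ by independence.

This proves the claim. The test
$$\varphi_{n,k}=\frac{\alpha}{\max(\alpha,a_{n,k})}\,1_{G_n}\,\psi_k(\hat X,\hat Z)$$
is design-valid for every $n$, by construction. At $\theta=\lambda=0$, we have $(\varphi_{n,k},\hat X,\hat Z)\xrightarrow{d}(\psi_k(X,Z),X,Z)$ for each $k$. Weak convergence is metrizable, so we can choose $k_n\to\infty$ slowly enough that the limit for $\varphi_{n,k_n}$ is $(\psi(X,Z),X,Z)$. Fact (F) completes the proof.

If $\psi$ depends only on $X$, omit the cutoff. The same argument, using only the convergence of $\hat X$, gives ITT tests. ∎

### C. Proof of Theorem 2

We use the following theorem of Borell (1985); see also Mossel and Neeman (2015).

**Borell's inequality.** Let $W$ and $Z$ be jointly normal, each $N(0,I_h)$, with cross-covariance $rI_h$ for some $0\le r<1$. For Borel sets $A$ and $B$, choose $a,b\in[-\infty,\infty]$ with $P(W_1>a)=P(W\in A)$ and $P(Z_1>b)=P(Z\in B)$. Then
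$$P(W\in A,\,Z\in B)\le P(W_1>a,\,Z_1>b).$$

In C.1 to C.3, all probabilities are under $P_0$, so the inequality applies with $r=\sqrt{1-\rho}$. Define
$$g(u)=\Phi\left(\frac{\sqrt\rho\,u-c_\alpha}{\sqrt{1-\rho}}\right),\qquad M(W)=E\{g(S)\mid W\}.$$
We will find $\psi\in\mathcal C_\alpha$ with
$$E(\psi\mid W)=M(W).\tag{C.1}$$
The likelihood ratio of $P_{\theta,0}$ to $P_0$ is a function of $W$. Therefore (C.1) gives $E_{\theta,0}\psi=E_{\theta,0}\,g(S)$ for all $\theta$, which is (6).

*C.1. An inequality for sets.* Take $A,B,a,b$ as in Borell's inequality. The function $g$ is increasing, and $S$ is stochastically no larger than $W_1$. Hence
$$
\begin{aligned}
E\{1_A(W)M(W)\}&=\int_0^1P\{W\in A,\ g(S)>u\}\,du\\
&\le\int_0^1\min\big[P(W_1>a),\,P\{g(W_1)>u\}\big]\,du\\
&=E\{1(W_1>a)\,g(W_1)\}.
\end{aligned}
$$
Given $W_1$, the variable $X_1$ is $N(\sqrt\rho\,W_1,1-\rho)$. So the last expression equals $P(W_1>a,\,X_1>c_\alpha)$. Splitting on the event $Z_1>b$, and using the independence of $X_1$ and $Z_1$, bounds it by
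$$\alpha P(Z_1>b)+P(W_1>a,\,Z_1\le b).$$
Borell's inequality gives $P(W_1>a,\,Z_1\le b)\le P(W\in A,\,Z\notin B)$. Thus
$$E\{1_A(W)M(W)\}\le\alpha P(Z\in B)+P(W\in A,\,Z\notin B).\tag{C.2}$$
Choosing $B=\{z:P(W\in A\mid Z=z)>\alpha\}$ yields
$$E\{1_A(W)M(W)\}\le E\min\{\alpha,\,P(W\in A\mid Z)\}.\tag{C.3}$$

*C.2. An inequality for functions.* Let $f\ge0$ be Borel with $Ef(W)<\infty$. Put
$$k(Z)=\inf\{u:P(f(W)>u\mid Z)\le\alpha\}.$$
Let $\psi_f$ equal 1 when $f(W)>k(Z)$ and 0 when $f(W)<k(Z)$. On ties, give it the value, depending on $Z$, that makes $E(\psi_f\mid Z)=\alpha$.

Considering $u<k(Z)$ and $u\ge k(Z)$ separately shows that
$$E[\psi_f\,1\{f(W)>u\}\mid Z]=\min\{\alpha,\,P(f(W)>u\mid Z)\}.$$
Take expectations, apply (C.3) to $A=\{f>u\}$, and integrate over $u>0$. This gives
$$E\{\psi_ff(W)\}\ge E\{M(W)f(W)\}.\tag{C.4}$$

*C.3. One test for all alternatives.* The set $\mathcal C_\alpha$ is convex, closed, and bounded in $L^2(P_0)$, so it is weakly compact. Its image
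$$\mathcal K=\{E(\psi\mid W):\psi\in\mathcal C_\alpha\}$$
is therefore convex and weakly compact in the space of square-integrable functions of $W$.

Suppose that $M\notin\mathcal K$. By the separation theorem, some square-integrable $f$ satisfies
$$E\{M(W)f(W)\}>\sup_{\psi\in\mathcal C_\alpha}E\{\psi f(W)\}.$$
Let $f_+=\max(f,0)$ and $\psi=\psi_{f_+}1\{f(W)>0\}$, which belongs to $\mathcal C_\alpha$. By (C.4) and $M\ge0$,
$$E\{\psi f(W)\}=E\{\psi_{f_+}f_+(W)\}\ge E\{M(W)f_+(W)\}\ge E\{M(W)f(W)\}.$$
This contradiction proves (C.1). Theorem 1(b) then supplies the design-valid tests.

*C.4. Sharpness.* Compare the alternative $(\theta,0)$ with the null point that has effect 0 and bias $\lambda=\theta$. The law of $Z$ is the same under both. By the Neyman–Pearson lemma, every test in $\mathcal V_\alpha$ has power at most
$$\Phi(\sqrt\rho\,\|\theta\|-c_\alpha).$$
For $S=\langle u,W\rangle$ and $\theta$ a positive multiple of $u$, this is the right side of (6). That expression would strictly increase if $\rho$ were replaced by a larger number. ∎

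### D. Proofs of Theorem 3 and the corollaries

*D.1. Three tools.* First, suppose an as-treated test has level $\Phi(-w)$ and power at least $1-b$ on a set of alternatives. Set $S=w$ when it rejects and $S=-\infty$ otherwise. Theorem 2 gives a test in $\mathcal C_\alpha$ whose power on that set is at least
$$(1-b)\,\Phi\left(\frac{\sqrt\rho\,w-c_\alpha}{\sqrt{1-\rho}}\right).\tag{D.1}$$

Second, normal observations can be split. If $V\sim N(\mu,I_h)$ and $\sum_jr_j^2\le1$, we can generate independent $N(r_j\mu,I_h)$ vectors without knowing $\mu$. Apply to $V$ and independent standard normal vectors an orthogonal matrix whose first column begins with the $r_j$.

Third, errors can be reduced by splitting the data into $m$ replicates and taking a majority vote. An error probability of at most $a<1/2$ becomes at most $\{4a(1-a)\}^{m/2}$. There is $c=c(\alpha,\beta)>0$ such that $4a(1-a)\le a^c$ for all $a\le\max(\alpha,\beta)$. Thus, for $a\le\alpha$, $b\le\beta$, and $k\ge1$,
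$$N(a^k,b^k)\le\lceil2k/c\rceil\,N(a,b).\tag{D.2}$$
This holds for $N_{AT}$, and for the sample size $N_{\mathcal V}$ defined with the classes $\mathcal V_a$. Theorem 1(c) and the sufficiency of $W$ give
$$N_{AT}\le N_{\mathcal V}\le N_{DB}.$$

*D.2. Upper bound in Theorem 3.* Let $w=(c_\alpha+c_{\beta/2})/\sqrt\rho$. With $b=\beta/2$, expression (D.1) is at least $(1-\beta/2)^2\ge1-\beta$. So
$$N_{DB}(\alpha,\beta)\le N_{AT}(\Phi(-w),\beta/2).\tag{D.3}$$
Since $\Phi(-w)\ge e^{-w^2-2}$, there is $k=k(\alpha,\beta)\ge2$ with $\Phi(-w)\ge\alpha^{k/\rho}$ for all $\rho$. Also, $\beta^k\le\beta/2$. Apply (D.2) with $a=\alpha^{1/\rho}$ and $b=\beta$.

*D.3. Lower bound in Theorem 3.* Put $\alpha'=\alpha^2\beta/8$ and $\beta'=\beta/4$. Suppose that $\psi\in\mathcal V_{\alpha'}$ has power at least $1-\beta'$ on $\sqrt N\,\Theta$. We construct an as-treated test for sample size $2N$.

Let $K=\lfloor1/\rho\rfloor+1$, so that $K\ge1/\rho$ and $(1-\rho)+K\rho\le2$. Split an $N(\sqrt2\,\theta,I_h)$ observation into independent vectors
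$$Z\sim N(\sqrt{1-\rho}\,\theta,I_h),\qquad X^{(1)},\dots,X^{(K)}\sim N(\sqrt\rho\,\theta,I_h).$$
Run $\psi$ on each pair $(X^{(j)},Z)$, with independent randomization. Let $a(z)=E_0\psi(X,z)$. Reject if $a(Z)\le\alpha^2/4$ and at least half of the $K$ runs reject.

When $\theta=0$, the runs are conditionally independent given $Z$, each with rejection probability $a(Z)$. The level is therefore at most
$$2^K(\alpha^2/4)^{K/2}=\alpha^K\le\alpha^{1/\rho}.$$

Now let $\theta\in\sqrt N\,\Theta$. Validity of $\psi$ at the null point with bias $\lambda=\theta$ gives $Ea(Z)\le\alpha'$. By Markov's inequality, $P\{a(Z)>\alpha^2/4\}\le\beta/2$. The expected fraction of runs that accept is at most $\beta'$, so more than half accept with probability at most $\beta/2$. The power is thus at least $1-\beta$.

We have shown that $N_{AT}(\alpha^{1/\rho},\beta)\le2N_{\mathcal V}(\alpha',\beta')$. By (D.2), the right side is at most $C\,N_{\mathcal V}(\alpha,\beta)\le C\,N_{DB}(\alpha,\beta)$. ∎

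*D.4. Corollary 1.* Suppose as-treated tests have levels $\Phi(-w_k)\to0$ and power tending to one uniformly. Apply (D.1) with $c_{\alpha_k}=\sqrt\rho\,w_k/2$. Then $\alpha_k\to0$ and the power still tends to one. Next, $\mathcal C_\alpha\subset\mathcal V_\alpha$. Finally, if $\psi\in\mathcal V_\alpha$, then $E_0(\psi\mid W)$ is an as-treated test of level $\alpha$ with the same power when $\lambda=0$. ∎

*D.5. Corollary 2.* For (a), by (7) and (8), it suffices to verify the standard rate
$$N_{AT}(e^{-\ell},\beta)\asymp\sqrt{h\ell}+\ell\quad\text{for }\ell\ge\log(1/\alpha).$$

For the upper bound, use $P(\chi_h^2>h+2\sqrt{h\ell}+2\ell)\le e^{-\ell}$ (Laurent and Massart, 2000). Under the alternative, $\|W\|^2$ has mean $h+N$ and variance $2h+4N$. Chebyshev's inequality gives the result.

For the lower bound, give the coordinates of $\theta$ independent values $\pm\sqrt{N/h}$ with equal probabilities. Let $\mathcal D$ be the Kullback–Leibler divergence of the resulting law of $W$ from $N(0,I_h)$. Convexity gives $\mathcal D\le N/2$. Jensen's inequality applied to the likelihood ratio gives
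$$\mathcal D\le h\log\cosh(N/h)\le N^2/(2h).$$
A test with level $a=e^{-\ell}$ and power at least $1/2$ forces, by data processing,
$$\mathcal D\ge-\tfrac12\log\{4a(1-a)\}\ge c\ell/2.$$
Hence $N\ge\max(c\ell,\sqrt{ch\ell})$.

For (b), we use the classical fact that $N_{AT}(a,b)\sim2\log h$ for fixed $a,b\in(0,1/2)$. The Bonferroni test gives the upper bound. For the lower bound, take the uniform prior on the positive coordinate vectors. Its likelihood ratio is
$$R=h^{-1}\sum_{j}e^{\sqrt N W_j-N/2}.$$
For $0<\eta\le1$, the von Bahr–Esseen inequality gives
$$E_0|R-1|^{1+\eta}=O\big(h^{-\eta}e^{\eta(1+\eta)N/2}\big).$$
If $N\le(2-\epsilon)\log h$, this tends to zero for small $\eta$, so power cannot exceed level in the limit. Since $\rho$ is fixed, (D.3), the bound $N_{AT}\le N_{DB}$, and (7) prove (b). ∎

### E. Proof of Theorem 4

*E.1. Power of $\psi_t$.* The test rejects for large values of
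$$Q=\frac{\|X\|^2-h+2t\langle X,Z\rangle}{\sqrt{2h+4t^2\|Z\|^2}}.$$
Under the null and given $Z$, the numerator has the law of $2t\|Z\|U+U^2+\chi^2_{h-1}-h$, with $U$ standard normal and independent of the chi-square variable. The conditional critical value for $Q$ therefore tends to $c_\alpha$, uniformly in $Z$.

Under the alternative, write $X=m_X+\xi$ and $Z=m_Z+\zeta$, where $m_X$ and $m_Z$ are the means in (5). Both have norm $O(h^{1/4})$. Hence $\|Z\|^2/h\to1$ in probability, and the numerator of $Q$ equals
$$\|m_X\|^2+2t\langle m_X,m_Z\rangle+\{\|\xi\|^2-h+2t\langle\xi,\zeta\rangle\}+O_p(h^{1/4}).$$
The term in braces, divided by $\mathcal E\sqrt{2h}$, tends to $N(0,1)$. Since $\langle\theta,\theta+\lambda\rangle\ge(1-\kappa)\|\theta\|^2$, the nonrandom part is at least $\rho(1+2t^2)\|\theta\|^2$. Dividing by $\mathcal E\sqrt{2h}$ gives (11).

*E.2. Optimality.* Draw the $\theta_b$ independently from $N(0,x/\sqrt h)$ and set $\lambda=-\min(\kappa,1)\theta$. The pairs $(X_b,Z_b)$ are then i.i.d. $N(0,I_2+\Delta_1/\sqrt h)$.

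For a null mixture, set $\theta=0$ and draw the $\lambda_b$ independently from $N(0,(1-\kappa)_+^2x/\sqrt h)$. The pairs are then i.i.d. $N(0,I_2+\Delta_0/\sqrt h)$. The two matrices are
$$\Delta_1=\rho x\begin{pmatrix}1&t\\t&t^2\end{pmatrix},\qquad \Delta_0=\rho x\begin{pmatrix}0&0\\0&t^2\end{pmatrix}.$$

Every test in $\mathcal V_\alpha$ has level $\alpha$ under the null mixture. The normal covariance model is locally asymptotically normal at $I_2$, with information form $\operatorname{tr}(\Delta^2)/2$. Here
$$\tfrac12\operatorname{tr}\{(\Delta_1-\Delta_0)^2\}=\rho^2x^2\mathcal E^2/2.$$
The Neyman–Pearson lemma therefore bounds the average power by (11).

Under the alternative mixture, $\|\theta\|^2/\sqrt h\to x$ in probability. Restrict the mixture to shrinking neighborhoods of $x$ whose probabilities tend to one. Within each, choose a point whose power is at most the restricted average. These points form the required sequence. ∎
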